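# A Short Proof of the Implicit Bias and Convergence of Matrix Stochastic Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akhtiamov, Ghane, Pooladzandi and Hassibi state that matrix Stochastic Mirror Descent (SMD) converges to the interpolator closest to the initialization in Bregman divergence, and that it does so exponentially fast when the mirror is smooth on a Bregman ball. We give a short, complete proof of their theorem with the same assumptions and constants. After centering at the solution, the error equals the convex conjugate of the mirror at the dual iterate. The theorem then follows from two lemmas, both obtained from the supremum that defines the conjugate.

**Index Terms:** Stochastic Mirror Descent, Convergence, Implicit Bias, Convex Conjugate

## I. Introduction

An overparameterized model can fit its training data in many ways, and the optimizer decides which fit is returned. For linear models trained by stochastic mirror descent, this decision has an exact description. Given a mirror $\psi$, a step size $\eta$ and a batch loss $\mathcal L_t$, the algorithm computes

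$$\nabla\psi(W_t)=\nabla\psi(W_{t-1})-\eta\nabla\mathcal L_t(W_{t-1}),\tag{1}$$

and it selects the interpolator $W_*$ with the smallest Bregman divergence from $W_0$.

For vector weights, [2] identified the limit under the hypothesis that the iterates converge to an interpolator. Convergence was studied in [3] through a conservation identity and in [4] under relative smoothness, and an exponential rate was given in [5]. For the squared loss, [6] proved mean-square convergence in Banach spaces by a Cauchy sequence argument. In the related setting of randomized Bregman projections, [7] obtained linear rates from error bounds. For smooth mirrors, those bounds either use a global smoothness constant or leave the constant unspecified.

The theorem of [1] covers matrix weights and has an explicit rate that depends on the smoothness of $\psi$ only inside a Bregman ball $\mathcal B$. Its proof uses five lemmas. It derives the conservation identity from two three-point identities, argues that a limit exists, identifies the limit through the KKT system, and obtains the rate from an auxiliary interpolator. Two of these steps are incomplete. The existence of the limit is inferred from the updates tending to zero, which does not suffice. Also, the smoothness bound is applied at the auxiliary interpolator, which may lie outside $\mathcal B$ (Example 1).

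Our proof needs none of these steps. The error decreases because conjugation reverses inequalities. One application of Cauchy–Schwarz then gives convergence and implicit bias together. The rate comes from a convex function of one variable.

The closest earlier argument is that of Schöpfer and Lorenz [7]. It already treats the Bregman error as a dual objective, keeps the dual iterates in the row space, and pairs descent with an error bound. Their bound [7, Theorem 3.10] rests on a separate theorem about calmness and linear regularity. Lemma 2 below replaces it with an elementary computation that gives exactly the constant of [1].

## II. Notation and Problem Formulation

### A. The problem

We equip $\mathbb R^{d\times k}$ with the inner product $\langle U,V\rangle=\operatorname{Tr}(U^TV)$ and the Frobenius norm $\|\cdot\|$.

**Definition 1 (Linear Constraint System).** Given $a_1,\dots,a_p\in\mathbb R^{d\times k}$, put $\mathcal A(W)_i=\langle a_i,W\rangle$, and let $A$ be the $p\times dk$ matrix of $\mathcal A$. We consider a consistent system $\mathcal A(W)=b$, whose solutions are called interpolators.

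Let $\Pi$ be the orthogonal projection onto $\mathcal R=\operatorname{span}(a_1,\dots,a_p)=(\ker\mathcal A)^\perp$. Let $\sigma$ be the smallest nonzero singular value of $A$, with $\sigma=1$ if $A=0$. Then

$$\|\mathcal A(W)\|_2\ge\sigma\|\Pi W\|.\tag{2}$$

### B. Optimization Framework

**Definition 2 (Matrix SMD).** The training loss and the loss on the batch $i_1,\dots,i_B$ drawn at step $t$ are

$$\mathcal L(W)=\frac1p\sum_{i=1}^p\ell_i\big(\langle a_i,W\rangle-b_i\big),\qquad \mathcal L_t(W)=\frac1B\sum_{j=1}^B\ell_{i_j}\big(\langle a_{i_j},W\rangle-b_{i_j}\big).$$

Matrix SMD is the recursion (1), started at a fixed $W_0$.

### C. Mathematical Preliminaries

**Definition 3 (Bregman Divergence and Conjugate).** For a differentiable convex function $f$, set

$$D_f(U,V)=f(U)-f(V)-\langle\nabla f(V),U-V\rangle,\qquad f^*(Z)=\sup_U\big\{\langle Z,U\rangle-f(U)\big\}.$$

We call $f$ $\nu$-strongly convex if $D_f(U,V)\ge\frac\nu2\|U-V\|^2$ for all $U,V$.

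For $Z=\nabla f(W)$, the supremum is attained at $W$. Hence, if $f(0)=0$,

$$f^*(\nabla f(W))=\langle\nabla f(W),W\rangle-f(W)=D_f(0,W).\tag{3}$$

We use one textbook fact [8, §§25–26], [9, Proposition 12.60]. If $\psi$ is differentiable and strongly convex, then $\nabla\psi$ is a continuous bijection, $\psi^*$ is finite, convex and differentiable, and $\nabla\psi^*=(\nabla\psi)^{-1}$ is Lipschitz.

## III. Main Results and Applications

Define

$$W_*=\operatorname*{argmin}_{\mathcal A(W)=b}D_\psi(W,W_0),\qquad \mathcal B=\{W: D_\psi(W_*,W)\le D_\psi(W_*,W_0)\}.$$

If $W_0=W_*$, the iterates never move, so we suppose $W_0\ne W_*$.

**Assumptions 1.**

1. $\psi$ is differentiable and $\nu$-strongly convex, with $\nu>0$.
2. Each $\ell_i$ is differentiable and $\mu$-strongly convex, with $\mu>0$ and $\ell_i\ge\ell_i(0)=0$.
3. Given the earlier batches, the expectation of $\mathcal L_t$ is $\mathcal L$.
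4. $\eta>0$, and $\psi-\eta\mathcal L_t$ is convex for every batch that can be drawn.
5. $\sigma_p(A)>0$, so that $\sigma=\sigma_p(A)$.
6. There is a $C>0$ with $\|\nabla^2\psi(W)\|_{op}\le C$ for all $W\in\mathcal B$.

These are the assumptions of [1], in the sense in which its proofs use them. The property in item 2 is called "$\mu$-strict" convexity there. The conditioning in item 3 is implicit there; without it, one could draw a single constraint and reuse it forever.

**Theorem 1 (Convergence Rate and the Implicit Bias [1]).** *Under assumptions 1–4, $W_t\to W_*$ almost surely and in mean square. If assumptions 5 and 6 also hold and*

$$L=\sup_{U\ne V\in\mathcal B}\frac{D_\psi(U,V)}{\|U-V\|^2},$$

*then for every $t\ge0$,*

$$\mathbb E\|W_*-W_t\|^2\le\frac2\nu\left(1-\frac{\eta\mu\,\sigma_p(A)^2}{2pL}\right)^tD_\psi(W_*,W_0).\tag{4}$$

**Remark 1.** Assumption 6 serves only to make $L$ finite. The set $\nabla\psi(\mathcal B)$ is convex, being a sublevel set of $\psi^*-\langle\cdot,W_*\rangle$. On this set, the inverse map $\nabla\psi^*$ has derivative $(\nabla^2\psi)^{-1}\succeq I/C$. For $U,V\in\mathcal B$ and $Y=\nabla\psi(U)-\nabla\psi(V)$, the mean value theorem therefore gives $\|Y\|^2\le C\langle Y,U-V\rangle$. Thus $D_\psi(U,V)\le\langle Y,U-V\rangle\le C\|U-V\|^2$, and $L\le C$.

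**Example 1.** The rate argument in [1] uses $D_\psi(\widehat W,W)\le L\|\widehat W-W\|^2$, where $\widehat W$ is the interpolator nearest to the iterate $W$. This inequality can fail. Take $W=(x,y)$, the constraint $x=0$, $\ell_1(r)=r^2$, $\eta=\frac12$, $W_0=(1,2)$ and

$$\psi(x,y)=x^2+(y-2x)^2+K\max(y-2x-1,0)^3,\qquad K\ge0.$$

All six assumptions hold, $W_*=0$, and $\mathcal B=\{x^2+(y-2x)^2\le1\}$. The cubic term and its gradient vanish on $\mathcal B$, so $L$ does not depend on $K$. However, $\widehat W=(0,2)$ is at distance $1$ from $W_0$, and $D_\psi(\widehat W,W_0)=5+K$.

## IV. Proofs

Move the origin to $W_*$ and subtract from $\psi$ its tangent plane at that point. This preserves the recursion (1), all Bregman divergences and all the assumptions. We may therefore take

$$W_*=0,\qquad b=0,\qquad \psi\ge\psi(0)=0.$$

Write $Z_t=\nabla\psi(W_t)$, $P_t=\Pi W_t$ and $D_t=D_\psi(0,W_t)$. By (3) and strong convexity,

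$$D_t=\psi^*(Z_t)\ge\tfrac\nu2\|W_t\|^2.\tag{5}$$

### A. Proof of Convergence

The following inequality is known [1], [3], [4]. We derive it by reading (1) as a step of the difference-of-convex algorithm [10], whose connection with Bregman methods is discussed in [11].

**Lemma 1.** $D_t\le D_{t-1}-\eta D_{\mathcal L_t}(0,W_{t-1})$.

*Proof.* The convex function $h=\psi-\eta\mathcal L_t$ satisfies $h(0)=0$ and $h\le\psi$, so $\psi^*\le h^*$. The update (1) says that $Z_t=\nabla h(W_{t-1})$. By (3),

$$D_t=\psi^*(Z_t)\le h^*(Z_t)=D_h(0,W_{t-1})=D_{t-1}-\eta D_{\mathcal L_t}(0,W_{t-1}).\qquad\blacksquare$$

Since $\mathcal L_t$ is convex, $D_t$ is nonincreasing and every iterate lies in $\mathcal B$. By assumptions 2 and 3, the conditional expectation of $D_{\mathcal L_t}(0,W_{t-1})$ is $D_{\mathcal L}(0,W_{t-1})\ge\frac{\mu}{2p}\|\mathcal A(W_{t-1})\|_2^2$. With (2), this gives

$$\mathbb ED_t\le\mathbb ED_{t-1}-c\,\mathbb E\|P_{t-1}\|^2,\qquad c=\frac{\eta\mu\sigma^2}{2p}.\tag{6}$$

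Summing yields $\mathbb E\sum_t\|P_t\|^2\le D_0/c$. Hence $P_t\to0$ almost surely.

### B. Implicit Bias

The point $0$ minimizes $D_\psi(\cdot,W_0)$ over $\ker\mathcal A$, so the gradient there, $-Z_0$, lies in $\mathcal R$. Each update adds a combination of the $a_i$, so $Z_t\in\mathcal R$ for all $t$. Consequently,

$$\langle Z_t,W_t\rangle=\langle Z_t,P_t\rangle.\tag{7}$$

The set $\mathcal B$ is bounded by strong convexity, so $G=\sup_{\mathcal B}\|\nabla\psi\|$ is finite. By (3), (5), (7) and $\psi\ge0$,

$$\tfrac\nu2\|W_t\|^2\le D_t=\langle Z_t,P_t\rangle-\psi(W_t)\le G\|P_t\|\longrightarrow0\quad\text{almost surely}.$$

Bounded convergence gives the limit in mean square. This proves the first claim of Theorem 1.

### C. Convergence Rate

The next lemma localizes the classical duality between smoothness and strong convexity [9, Proposition 12.60]. It follows the segment from $0$ to $Z_t$, whose preimage under $\nabla\psi$ stays in $\mathcal B$.

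**Lemma 2.** $D_t\le L\|P_t\|^2$.

*Proof.* Write $Z=Z_t$ and $P=P_t$, and put

$$f(s)=\psi^*(sZ),\qquad \kappa=\langle Z,P\rangle-L\|P\|^2.$$

The function $f$ is convex and $f(0)=0$. By (5) and (7), $f(1)=D_t$ and $f'(1)=\langle Z,P\rangle$.

Fix $s\in(0,1)$ and choose $U$ with $\nabla\psi(U)=sZ$. Then $D_\psi(0,U)=f(s)\le sD_t<D_0$, so $U$ is interior to $\mathcal B$. For small $|\varepsilon|$, we insert the point $U+\varepsilon P\in\mathcal B$ into the supremum defining $\psi^*$:

$$\begin{aligned}
f(s+\varepsilon)&\ge(s+\varepsilon)\langle Z,U+\varepsilon P\rangle-\psi(U+\varepsilon P)\\
&=f(s)+\varepsilon\langle Z,U\rangle+\varepsilon^2\langle Z,P\rangle-D_\psi(U+\varepsilon P,U)\\
&\ge f(s)+\varepsilon\langle Z,U\rangle+\kappa\varepsilon^2.
\end{aligned}$$

Thus $g(s)=f(s)-\kappa s^2$ satisfies $g(s+\varepsilon)+g(s-\varepsilon)\ge2g(s)$ for small $|\varepsilon|$. It follows that $g$ is convex on $[0,1]$: if $g$ rose above a chord, this inequality would fail at the leftmost point of maximal excess. The tangent to $g$ at $1$ now gives

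$$0=g(0)\ge g(1)-g'(1)=D_t-\langle Z,P\rangle+\kappa=D_t-L\|P\|^2.\qquad\blacksquare$$

Substituting Lemma 2 into (6) gives $\mathbb ED_t\le(1-c/L)\,\mathbb ED_{t-1}$. The factor is nonnegative, as the case $t=1$ shows. Hence $\mathbb ED_t\le(1-c/L)^tD_0$, and (5) yields (4). This completes the proof of Theorem 1. $\blacksquare$

## V. Conclusion

The convergence, implicit bias and exponential rate of Matrix SMD all follow from the formula $D_t=\psi^*(Z_t)$. Lemma 1 shows that this error decreases in expectation by a multiple of $\|P_t\|^2$. The error is always at most $G\|P_t\|$, which gives convergence to $W_*$. When $L$ is finite it is also at most $L\|P_t\|^2$, which gives the rate. The same proof shows that assumption 6 can be weakened to $L<\infty$, and that assumption 5 can be dropped if $\sigma_p(A)$ is replaced by the smallest nonzero singular value of $A$.
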